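# WHEN CAN THE CROSS-ENTROPY METHOD SETTLE ON A NON-DEGENERATE DISTRIBUTION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the natural exponential families in which the mean ODE of the Cross-Entropy (CE) method can have a stable equilibrium at a non-degenerate distribution. Two selection rules are treated: fixed weights, and equally weighted elite samples with a hard quantile threshold and no ties. Some objective produces such an equilibrium if and only if the sufficient statistic does not lie on a convex quadric. This excludes normal distributions with adaptive variance, but not beta or gamma distributions. The same criterion governs the Monte-Carlo algorithm with $N$ samples and a constant gain $C/N\le\alpha\le c/\sqrt N$, provided that, under elite selection, the statistic is bounded on a level set slightly larger than the elite sets. On a quadric, the iterates leave a neighborhood of any non-degenerate distribution in $O(\alpha N^2)$ expected iterations, even at degenerate saddles. If the weights are fixed or the family is normal, they leave every compact set in that time. Off the quadrics, some objective holds them for $\exp(c\alpha N)$ iterations.

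## 1 INTRODUCTION

Let $H$ be a Borel function on a Borel set $\mathbb X\subseteq\Re^n$, and suppose that we seek

$$x^*\in\arg\max_{x\in\mathbb X}H(x).\tag{1}$$

The CE method (Rubinstein and Kroese 2004) samples from a member of an exponential family and refits it to the better samples. Hu and Hu (2009) wrote a smoothed version of the method as a stochastic approximation recursion; see also Hu et al. (2012). They proved convergence and asymptotic normality under a hypothesis, their Assumption A6, that the associated ODE has an asymptotically stable equilibrium. Their limit is a member of the family, and hence non-degenerate. We ask for which families such an equilibrium can exist at all.

Earlier answers concern particular families or objectives. On binary strings, fixed points of product models were studied by González et al. (2000) and Zhang (2004), and stationary points of richer models by Malagò et al. (2011). Costa et al. (2007) gave conditions for convergence to a point mass in discrete problems. For normal distributions, Akimoto et al. (2012) proved local convergence of the isotropic flow to non-degenerate optima. Kimura and Akimoto (2026) proved that the full covariance matrix tends to zero on strongly convex quadratics when the sample is infinite. Standard results on escape from equilibria, such as Pemantle (1990), need a linearly unstable direction. As Section 5 shows, a symmetric double well already has an equilibrium with no such direction.

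Our answer depends only on whether the sufficient statistic satisfies a convex quadratic equation. Theorem 1 proves this for the ODE. Theorems 2 and 3 show that, for constant gains of order between $1/N$ and $1/\sqrt N$, the same condition separates polynomial from exponential escape times. No smoothness or genericity of $H$ is needed. We treat fixed weights and standard elite selection, the latter without ties and, for finite samples, under a boundedness assumption. A moving threshold combined with unequal weights is not covered, and the soft threshold of Hu and Hu (2009) is of that kind.

The escape bound uses a particular feature of their recursion: it smooths with the *sample* mean of the statistic. The resulting error term has exactly the covariance that makes the algorithm nearly reversible. On a quadric, the reversible dynamics have a spectral gap that does not shrink as selection grows stronger.

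Section 2 treats the ODE. Sections 3 and 4 bound the escape time from above and below. Section 5 contains examples, and Section 6 concludes.

## 2 THE IDEALIZED CE AND ITS STABLE SETS

Let $\nu$ be a $\sigma$-finite measure on $\mathbb X$. Let $\Gamma:\mathbb X\to\Re^d$ be Borel and not almost everywhere confined to a hyperplane. The distribution $P_\theta$ has $\nu$-density $\exp(\theta^T\Gamma-K(\theta))$, where $\theta$ ranges over the interior $\Theta\neq\emptyset$ of $\{K<\infty\}$.

Put $m(\theta)=E_\theta[\Gamma]$ and $V(\theta)=\mathrm{Cov}_\theta[\Gamma]\succ0$. The map $\theta\mapsto\eta=m(\theta)$ is a diffeomorphism onto an open set, and we use both coordinates. The symbols $\nabla$ and $\mathrm{div}$ refer to $\theta$, while $\partial=V^{-1}\nabla$ is the gradient in $\eta$. The positive constants $c,C$ may change from line to line.

The mean ODE of the method is

$$\dot\eta=L:=G(\theta)-m(\theta),\tag{2}$$

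where $G$ is given by one of two rules.

**Rule 1 (fixed weights).** $G=E_\theta[w\Gamma]/E_\theta[w]$, where $w:\mathbb X\to[0,1]$ is not a.e. zero. This covers any bounded weighting of $H$ whose threshold, soft or hard, is absent or does not move.

**Rule 2 (elite selection).** $G=E_\theta[\Gamma\mid H\ge\gamma(\theta)]$, where $\rho\in(0,1)$ and $\gamma(\theta)$ is the $(1-\rho)$-quantile of $H$ under $P_\theta$. We require $\nu(H=t)=0$ for all $t$.

Under Rule 1, set $u=E_\theta[w]$ and $F=\ln u$. Then $L=\nabla F$.

Under Rule 2 only ranks matter, so we may compose $H$ with its distribution function under a fixed $P_\theta$. Then $P_\theta(H\ge t)$ is jointly continuous and strictly decreasing in $t\in[0,1]$. Hence $\gamma$ and $L$ are continuous. Given a level $t\in(0,1)$, set $w=1_{\{H\ge t\}}$, $u=E_\theta[w]$ and $F=\ln(u/\rho)$. The function $F$ has the sign of $\gamma(\theta)-t$, and

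$$\rho L=\nabla u+R,\qquad R=\pm E_\theta[(\Gamma-m)1_{\mathcal B}],\qquad P_\theta(\mathcal B)=|u-\rho|,\tag{3}$$

where $\mathcal B$ is the set on which $H$ lies between $t$ and $\gamma(\theta)$. Under both rules, $u$ and $F$ are real analytic.

Some results for Rule 2 use the following condition on a compact set $\mathcal K\subset\Theta$. It is a counterpart of A4 in Hu and Hu (2009).

**Assumption A0.** *There is a $t_0$ such that $\Gamma$ is bounded on $\{H\ge t_0\}$ and $P_\theta(H\ge t_0)>\rho$ for all $\theta\in\mathcal K$.*

Under A0, for every $t\in\gamma(\mathcal K)$, equation (3) gives

$$|L-\nabla F|\le C|F|\quad\text{on a neighborhood of }\mathcal K.\tag{4}$$

**Definition:** *The family lies on a convex quadric if $\Gamma^TQ\Gamma+b^T\Gamma$ is a.e. constant for some vector $b$ and some nonzero positive semidefinite matrix $Q$.*

We scale $Q$ to have largest eigenvalue 1 and write $|y|_Q^2=y^TQy$. For normal distributions, the next lemma is the heat equation.

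**Lemma 2.1.** *Suppose the family lies on a convex quadric, and let $B=2Qm(\theta)+b$. For every bounded $w$, the function $u=E_\theta[w]$ satisfies*

$$\mathrm{tr}(Q\nabla^2u)+B^T\nabla u=0.\tag{5}$$

*Moreover, $\mathrm{div}\,B=2\,\mathrm{tr}(QV)>0$.*

*Proof.* With $Y=\Gamma-m(\theta)$, we have $\nabla u=\mathrm{Cov}_\theta(w,Y)$ and $\nabla^2u=\mathrm{Cov}_\theta(w,YY^T)$. The variable $Y^TQY+B^TY$ is a.e. constant, so its covariance with $w$ vanishes. The last claim follows from $\nabla m=V$. □

Let $\ell=u$ under Rule 1 and $\ell=\gamma$ under Rule 2. Monotonicity of the quantile is known (Ollivier et al. 2017); we prove the form that we need.

**Lemma 2.2.** *Along any solution of (2), $\ell$ is non-decreasing. It is constant on a time interval only if the solution is.*

*Proof.* Under Rule 1, $\dot F=\nabla F^TV^{-1}\nabla F$. Under Rule 2, let $t$ be the quantile at the start of the interval. The Cauchy–Schwarz inequality gives $R^TV^{-1}R\le|u-\rho|$, so

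$$\rho\dot u=\nabla u^TV^{-1}(\nabla u+R)\ge-\tfrac14|u-\rho|.$$

Initially $u=\rho$. By Gronwall's inequality $u\ge\rho$ thereafter, that is, $\gamma\ge t$. If $\gamma$ remains equal to $t$, then $R=0$ and $\dot u=0$, which forces $L=0$. □

Call a nonempty compact set $\mathcal A\subset\Theta$ a *trap* if every solution of (2) that starts in some neighborhood of $\mathcal A$ exists for all positive times and approaches $\mathcal A$. An asymptotically stable equilibrium is a trap.

**Theorem 1.** *The following are equivalent.*

*(a) The family lies on a convex quadric.*

*(b) For every open $D\Subset\Theta$ and $\theta\in D$, the distribution $P_\theta$ is a mixture of distributions $P_{\theta'}$ with $\theta'$ on the boundary of $D$.*

*(c) Under Rule 1, no $w$ produces a trap.*

*If $\nu$ is nonatomic, then for each $\rho\in(0,1)$ they are also equivalent to:*

*(d) Under Rule 2, no $H$ produces a trap.*

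*If (a) fails, then for every $\theta^*\in\Theta$ there is a $w$ such that, with $\eta^*=m(\theta^*)$,*

$$L=J(\eta-\eta^*)+O(|\eta-\eta^*|^2),\qquad JV(\theta^*)\text{ symmetric negative definite.}\tag{6}$$

*For nonatomic $\nu$, (6) also holds under Rule 2 for some bounded $H$ that satisfies A0 at $\theta^*$.*

*Proof.* Assume (a). Run the diffusion with drift $B$ and covariance $2Q$ from $\theta$ until the time $\sigma$ at which it leaves $D$. Its generator is the operator in (5). This operator maps $e^{v^T\theta}$ to $(|v|_Q^2+B^Tv)e^{v^T\theta}$, which is positive on $\bar D$ for a suitable $v$. Thus $E[\sigma]<\infty$. Applying (5) to indicator functions gives $P_\theta=E[P_{\theta_\sigma}]$, which is (b).

Assume (b). For each $\theta\in D$, some boundary point $\theta'$ has $\ell(\theta')\ge\ell(\theta)$; under Rule 2, apply (b) to the event $\{H\ge\gamma(\theta)\}$. Suppose $\mathcal A$ is a trap, and choose $D\supset\mathcal A$ with compact closure inside the attracted neighborhood. Start a solution at a boundary point where $\ell\ge\max_{\mathcal A}\ell$. It approaches $\mathcal A$, so it is not constant. By Lemma 2.2, $\ell$ eventually stays above a number larger than $\max_{\mathcal A}\ell$, a contradiction. This proves (c) and (d).

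It remains to prove (6) when (a) fails, since (6) makes $\theta^*$ asymptotically stable. Take expectations at $\theta^*$, let $Y=\Gamma-\eta^*$, and consider the linear space

$$\{E[fYY^T]:\ f\text{ bounded},\ E[f]=0,\ E[fY]=0\}.$$

Suppose it contains no negative definite matrix. By separation, it is orthogonal to a nonzero $Q\succeq0$. The functional $f\mapsto E[fY^TQY]$ then vanishes on the common kernel of $E[f]$ and $E[fY_i]$, so it is a linear combination of them. Thus $Y^TQY$ is a.e. an affine function of $Y$, which is (a).

Hence some admissible $f$ has $E[fYY^T]\prec0$. For any $\rho\in(0,1)$ and small $s>0$, the function $w=\rho+sf$ takes values in a compact subinterval of $(0,1)$, and

$$E[w]=\rho,\qquad E[wY]=0,\qquad E[wYY^T]\prec\rho V.\tag{7}$$

So $\nabla F=0$ and $\nabla^2F\prec0$ at $\theta^*$, which gives (6) under Rule 1.

For Rule 2, fix $a_0$ such that the Gram matrix of $(1,Y)$ on $\{|Y|\le a_0\}$ is invertible. Set $w$ to zero on $\{|Y|>a\}$, and restore the two equalities in (7) by adding an affine function of $Y$ on $\{|Y|\le a_0\}$. The correction tends to zero as $a\to\infty$. For large $a$ we therefore retain (7) and $0\le w\le1$, and have $P(|Y|\le a)>\rho$.

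By Lyapunov's convexity theorem (Lindenstrauss 1966), a $[0,1]$-valued function on a nonatomic space can be replaced by an indicator without changing its integrals against finitely many integrable functions. Thus (7) holds for $w=1_A$ with some $A\subseteq\{|Y|\le a\}$. Let $H_0:\mathbb X\to[0,1]$ be a Borel injection, and put

$$H=H_0+2\cdot1_{\{|Y|\le a\}}+2\cdot1_A.$$

This function has null level sets, satisfies A0 at $\theta^*$, and has elite set $A$ there. Since $F=O(|\eta-\eta^*|^2)$, (4) gives (6). □

For normal distributions, the diffusion in the first step is a form of the stochastic localization of Eldan (2013).

## 3 ESCAPE TIMES OF THE MONTE-CARLO VERSION OF CE

We now study recursion (5) of Hu and Hu (2009) with constant parameters.

**Algorithm 1: Monte-Carlo CE with Constant Gain**

1. *Choose $\theta_0\in\Theta$, a gain $\alpha\in(0,1]$ and a sample size $N$. Set $k=0$.*
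2. *Draw $N$ independent points from $P_{\theta_k}$. Let $\bar\Gamma_k$ be the average of $\Gamma$ over them.*
3. *Under Rule 1, let $\widehat G_k$ be the $w$-weighted average of $\Gamma$, or $\bar\Gamma_k$ if all weights vanish. Under Rule 2, let it be the average over the points whose value is at least the sample $(1-\rho)$-quantile.*
4. *Set $\eta_{k+1}=\alpha\widehat G_k+(1-\alpha)\bar\Gamma_k$ and $\theta_{k+1}=m^{-1}(\eta_{k+1})$. Increase $k$ and return to Step 2.*

For compact $\mathcal K\subset\Theta$, let $\tau_{\mathcal K}=\min\{k:\eta_k\notin m(\mathcal K)\}$. The algorithm is well defined up to this time.

Fix an open set $D_0$ with $\mathcal K\subset D_0\Subset\Theta$. Under Rule 2 we assume A0, take $D_0$ small enough that A0 holds on $\bar D_0$, and fix a level $t\in\gamma(\mathcal K)$. One step of the algorithm is

$$\Delta=\xi+\alpha(L+\zeta),\qquad \xi=\bar\Gamma-m(\theta),\qquad\zeta=\widehat G-\bar\Gamma-L.\tag{8}$$

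Below, $\|\cdot\|_p$ is the $L^p$ norm conditional on the current parameter.

**Lemma 3.1.** *Uniformly on $D_0$, $\|\xi\|_8+\|\zeta\|_8\le CN^{-1/2}$. For each $\varepsilon>0$ there are $c,C$ such that $P(|\zeta|>\varepsilon)\le Ce^{-cN}$.*

*Proof.* Averages of independent centered variables with uniformly bounded exponential moments satisfy both types of bound, by the Marcinkiewicz–Zygmund and Chernoff inequalities. This covers $\xi$, and it remains to treat $\widehat G-G$.

Under Rule 1, the average weight is at least $u/2$ outside an event of probability $Ce^{-cN}$. In that case $|\widehat G-G|\le C|N^{-1}\sum_iw(X_i)(\Gamma(X_i)-G)|$, and the summands are centered.

Under Rule 2, all elite points lie in $\{H\ge t_0\}$ outside an event of probability $Ce^{-cN}$. Let $N'$ count the samples with $H\ge\gamma(\theta)$. These samples and the $\rho N+O(1)$ elite samples form nested sets, so

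$$|\widehat G-G|\le\Big|\frac1{\rho N}\sum_i\Gamma(X_i)1_{\{H(X_i)\ge\gamma(\theta)\}}-G\Big|+C\,\frac{|N'-\rho N|+1}{N}.$$

On the exceptional events, use $|\widehat G|\le\sum_i|\Gamma(X_i)|$ and the Cauchy–Schwarz inequality. □

Define

$$\kappa=\alpha N,\qquad\delta=\alpha\sqrt N=\kappa/\sqrt N,\qquad U=2\kappa F.$$

For the rest of this section, $\kappa\ge1$, $\delta\le1$, and constants do not depend on $\alpha$ or $N$. Let $\iota=0$ under Rule 1 and $\iota=1$ under Rule 2. By (4) and Lemma 3.1,

$$\Delta=\xi+\frac1N\Big(\frac12\nabla U+e\Big),\qquad\|e\|_8\le C_1(\delta+\iota|U|).\tag{9}$$

The covariance of $\xi$ is $V/N$, so we compare (9) with the generator

$$\mathcal G\phi=\tfrac12\mathrm{tr}(V\partial^2\phi)+\tfrac12\nabla U^T\partial\phi=\tfrac12e^{-U}\mathrm{div}(e^UV^{-1}\nabla\phi).$$

The second equality follows from $\nabla=V\partial$. Thus $\mathcal G$ is symmetric with respect to $e^Ud\theta$, as in the formula of Wright (1937) for gene frequencies. Write

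$$\|\phi\|_U^2=\int|\phi|^2e^Ud\theta,\qquad\mathcal E(\phi)=\frac12\int\nabla\phi^TV^{-1}\nabla\phi\,e^Ud\theta.$$

For $\phi$ supported in $D_0$, $\mathcal E(\phi)\ge c\|\nabla\phi\|_U^2$.

We use the vector field method familiar from Hardy inequalities; Zhang et al. (2017) apply a related idea to Langevin hitting times. For a smooth field $\Xi$ and $\phi\in C_c^\infty(D_0)$, integration by parts gives

$$\int(\mathrm{div}\,\Xi+\Xi^T\nabla U)\phi^2e^Ud\theta\le2\|\phi\,\Xi\|_U\|\nabla\phi\|_U.\tag{10}$$

For open $D\subseteq D_0$, let $p(D,\kappa)$ be the least $p$ such that $\|\phi\|_U\le p\|\nabla\phi\|_U$ on $C_c^\infty(D)$.

**Lemma 3.2.** *Suppose the family lies on a convex quadric.*

*(a) If $D$ lies in a ball of radius $r\le\mathrm{diam}\,D_0$, then $p(D,\kappa)\le Cr$, where $C$ depends only on the family and $D_0$.*

*(b) If $Q\Gamma$ is one-to-one and $w$ is not a.e. constant, then $p(D_0,\kappa)\to0$ as $\kappa\to\infty$.*

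*Proof.* (a) By (5), $\mathrm{tr}(Q\nabla^2U)+B^T\nabla U=-|\nabla U|_Q^2/(2\kappa)$. Let $\theta'$ be the center of the ball, and take $\Xi=Q\nabla U+B+Q(\theta-\theta')/(2r^2)$. On $D$,

$$\begin{aligned}\mathrm{div}\,\Xi+\Xi^T\nabla U&=\Big(1-\frac1{2\kappa}\Big)|\nabla U|_Q^2+2\,\mathrm{tr}(QV)+\frac{\mathrm{tr}\,Q+(\theta-\theta')^TQ\nabla U}{2r^2}\\&\ge\tfrac14\big(|\nabla U|_Q^2+r^{-2}\big).\end{aligned}$$

Also $|\Xi|^2\le C(|\nabla U|_Q^2+r^{-2})$. So (10) yields

$$\int\big(|\nabla U|_Q^2+r^{-2}\big)\phi^2e^Ud\theta\le C\|\nabla\phi\|_U^2.\tag{11}$$

(b) With $\psi=\phi e^{U/2}$, inequality (11) implies

$$\int\big(|\nabla\psi|_Q^2+\kappa^2|\nabla F|_Q^2\psi^2\big)d\theta\le C\|\nabla\phi\|_U^2.\tag{12}$$

Call the convex set $\Theta\cap(\theta+\mathrm{range}\,Q)$ a leaf. Suppose $u$ equals a constant $u_0$ on the leaf through $\theta$. Then the image of $(w-u_0)\,dP_\theta$ under $Q\Gamma$ has zero Laplace transform near the origin, so it vanishes. Injectivity gives $w=u_0$ a.e., which is excluded. By analyticity, $\{|\nabla F|_Q=0\}$ is therefore null in every leaf.

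The measure of $\bar D_0\cap\{|\nabla F|_Q\le s\}$ within a leaf is upper semicontinuous in the leaf and decreases to zero with $s$. By Dini's theorem its supremum $\omega(s)$ tends to zero. The Hölder and Sobolev inequalities on each leaf bound the integral of $\psi^2$ over this set by $C\omega(s)^a\int|\nabla\psi|_Q^2$ for some $a>0$. On the complement we use the second term of (12). Hence $p^2\le C\omega(s)^a+C(\kappa s)^{-2}$ for all $s>0$. □

The next lemma controls the errors due to discrete time and to the moving quantile.

**Lemma 3.3.** *(a) For $\phi\in C_c^\infty(D_0)$, $\big\||\nabla U|^2\phi\big\|_U\le C\kappa(\|\phi\|_U+\|\nabla\phi\|_U)$.*

*(b) For every $\varepsilon>0$ there are an open set $O\supseteq\bar D_0\cap\{F=0\}$ and a constant $C_\varepsilon$, both independent of $\kappa$, such that $|F|\le\varepsilon|\nabla F|$ on $O$ and*

$$\|U\phi\|_U^2\le\varepsilon\|\nabla\phi\|_U^2+C_\varepsilon\|\phi\|_U^2,\qquad\phi\in C_c^\infty(O).$$

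*Proof.* (a) Take $\Xi=|\nabla U|^2\nabla U$ in (10). Both $|\Xi|$ and $|\mathrm{div}\,\Xi|$ are at most $C\kappa|\nabla U|^2$, and the Cauchy–Schwarz inequality gives the claim.

(b) We may assume $F\not\equiv0$. It suffices to work near one zero $\theta^*$ of $F$. Indeed, for a finite partition $\sum\chi_i^2=1$ we have $\sum|\nabla(\chi_i\phi)|^2=|\nabla\phi|^2+\phi^2\sum|\nabla\chi_i|^2$, so patching changes only $C_\varepsilon$.

We use Hironaka's resolution theorem as stated in Watanabe (2009, Theorem 2.3). There is a proper analytic map $g$ from a $d$-dimensional manifold to a neighborhood of $\theta^*$ that is an isomorphism over $\{F\ne0\}$. Each point of $g^{-1}(\theta^*)$ is the origin of a chart in which

$$F\circ g=\pm\prod_iy_i^{a_i},\qquad\Omega:=|\det g'|=h(y)\prod_i|y_i|^{b_i},$$

with nonnegative integer exponents and $h>0$ analytic.

In each chart choose $j$ with $a_j\ge1$, and let $T=y_j\,\partial/\partial y_j$. Shrink the chart so that $|Tg|\le\varepsilon'$ and $\ln h$ has bounded gradient. By properness, finitely many such charts cover $g^{-1}(\bar O)$ for a small neighborhood $O$ of $\theta^*$. Since $T(F\circ g)=a_jF\circ g$, we get $|F|\le\varepsilon'|\nabla F|$ on $O$.

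Take a subordinate partition with $\sum\chi_i^2=1$ on $g^{-1}(\bar O)$, and put $\psi=\chi_i\,(\phi\circ g)$. In the chart, $T(Ue^U)=a_j(U+U^2)e^U$ and $|\partial(y_j\Omega)/\partial y_j|\le C\Omega$. The $y_j$-derivative of $y_j\Omega\psi^2Ue^U$ integrates to zero. Expanding it and applying the Cauchy–Schwarz inequality gives, in $L^2(e^U\Omega\,dy)$,

$$\|U\psi\|\le C\|\psi\|+2\|T\psi\|.$$

Here $|T\psi|\le\varepsilon'|\chi_i|\,|\nabla\phi|\circ g+C|\phi|\circ g$. Square, sum over the charts and change variables back to $\theta$. The coefficient of $\|\nabla\phi\|_U^2$ is at most $16\varepsilon'^2$, so a small $\varepsilon'$ proves the claim. □

**Lemma 3.4.** *Suppose the family lies on a convex quadric. Put $C_2=1+\frac12\sup_{D_0}\|V^{-1}\|$ and $M=2\iota C_1^2C_2$. Let $D\subseteq D_0$ be open with $\iota|F|\le|\nabla F|$ on $D$, and suppose that for all $\kappa\ge\kappa_0$,*

$$M\|U\phi\|_U^2\le\tfrac14\mathcal E(\phi),\qquad\phi\in C_c^\infty(D).\tag{13}$$

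*Then for each compact $\mathcal C\subset D$ there are $c,C$ such that $E[\tau_{\mathcal C}]\le C\kappa N$ whenever $\kappa\ge\kappa_0$, $\delta\le c$ and $\theta_0\in\mathcal C$.*

*Proof.* We construct a Lyapunov function from an elliptic equation. Let

$$Z=c_1\big(1+|\nabla U|^4/\kappa^2\big)+MU^2.$$

By Lemmas 3.2(a) and 3.3(a) and by (13), a small constant $c_1>0$ gives $\int Z\phi^2e^Ud\theta\le\frac12\mathcal E(\phi)$ on $H_0^1(D)$. The Lax–Milgram theorem provides $\psi\in H_0^1(D)$ with $-(\mathcal G+Z)\psi=Z$. Testing against its negative part shows that $\psi\ge0$. Thus $1+\psi$ is a smooth positive solution of $(\mathcal G+Z)\phi=0$, and $W=-\ln(1+\psi)$ satisfies

$$\mathcal GW=Z+\tfrac12\partial W^TV\partial W.\tag{14}$$

*Derivative bounds.* Let $D'$ be a finite union of open balls with $\mathcal C\subset D'\Subset D$. For $\theta\in D'$ put $\Lambda=\sqrt\kappa+|\nabla U(\theta)|$, so that $\sqrt\kappa\le\Lambda\le C\kappa$. On the ball of radius $c/\Lambda$ about $\theta$,

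$$\iota|U|\le|\nabla U|\le C\Lambda,\qquad|\nabla^jU|=O(\kappa)=O(\Lambda^2)\quad(j\ge2).$$

Dilate this ball by $\Lambda$ and divide the equation $(\mathcal G+Z)\phi=0$ by $\Lambda^2$. The result is uniformly elliptic, and its coefficients are bounded in each $C^j$ norm independently of $\kappa$ and $\theta$. Harnack's inequality and the interior Schauder estimates (Gilbarg and Trudinger 2001, Theorem 8.20 and Chapter 6) bound each derivative of a positive solution at the center by a constant times its value there. Therefore

$$|\partial^jW|\le C\Lambda^j\quad\text{on }D',\qquad1\le j\le4.$$

Subtract a constant on each component of $D'$ so that $|W|\le C\kappa$. Then multiply by a fixed cutoff that is supported in $D'$ and equals 1 near $\mathcal C$. We obtain a function of $\eta\in\Re^d$, still called $W$, with $|W|\le C\kappa$ and $|\partial^4W|\le C\kappa^4$. Since $\Lambda$ is locally $C\kappa$-Lipschitz,

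$$|\partial^4W(\eta+y)|\le C(\Lambda+\kappa|y|)^4\qquad\text{for }\eta\in m(\mathcal C),\ y\in\Re^d,$$

where $\Lambda$ is evaluated at $\eta$.

*One step.* On $\mathcal C$, (9) gives $\|\frac12\nabla U+e\|_8\le C\Lambda\le C\sqrt N$, so $\|\Delta\|_8\le CN^{-1/2}$. The first three moments of $\xi$ are $0$, $V/N$ and $O(N^{-2})$. Hence

$$\begin{aligned}NE[\Delta]&=\tfrac12\nabla U+E[e],\\ \big|NE[\Delta\Delta^T]-V\big|&\le C\big(N^{-1/2}\|e\|_2+\Lambda^2/N\big),\\ N\big|E[\Delta^{\otimes3}]\big|&\le C\Lambda/N,\\ NE\big[(\Lambda+\kappa|\Delta|)^4|\Delta|^4\big]&\le C\Lambda^4/N.\end{aligned}$$

Taylor's formula, (14) and Young's inequality now give

$$\begin{aligned}NE[W(\eta+\Delta)-W(\eta)]&\ge\mathcal GW+\partial W^TE[e]-C\Lambda^2N^{-1/2}\|e\|_2-C\Lambda^4/N\\&\ge Z-C_2\|e\|_2^2-C\Lambda^4/N.\end{aligned}$$

By (9), $C_2\|e\|_2^2\le C\delta^2+MU^2$. Also $\Lambda^4/N\le8\delta^2(1+|\nabla U|^4/\kappa^2)$. The right side is therefore at least $c_1/2$ when $\delta$ is small. Optional stopping gives $c_1E[\tau_{\mathcal C}]/(2N)\le2\sup|W|\le C\kappa$. □

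**Theorem 2.** *Suppose the family lies on a convex quadric. In each case below there are constants $c,C$ such that*

$$E[\tau_{\mathcal K}]\le C\alpha N^2\qquad\text{whenever }\ C/N\le\alpha\le c/\sqrt N\ \text{ and }\ \theta_0\in\mathcal K.$$

*(i) Rule 1 is used and $\mathcal K\subset\Theta$ is any compact set. The constants depend on $w$ only through a lower bound for $E_\theta[w]$ on $D_0$.*

*(ii) Rule 2 is used and $\mathcal K$ is a sufficiently small closed ball about any point $\theta^*$ at which A0 holds.*

*(iii) Rule 2 is used, $Q\Gamma$ is one-to-one, and $\mathcal K\subset\Theta$ is any compact set on which A0 holds.*

*In (ii) and (iii) the constants may depend on $H$, as may the radius in (ii).*

*Proof.* In case (i), $\iota=M=0$, and Lemma 3.4 applies with $D=D_0$. Every constant is controlled by bounds on the derivatives of $\ln u$. Since $0\le w\le1$, these depend on $w$ only through $\inf_{D_0}u$.

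Under Rule 2, take $O$ from Lemma 3.3(b) with a small $\varepsilon\le1$. For open $D\subseteq O\cap D_0$ and $\phi\in C_c^\infty(D)$,

$$\|U\phi\|_U^2\le\big(\varepsilon+C_\varepsilon p(D,\kappa)^2\big)\|\nabla\phi\|_U^2.$$

As $M$ does not depend on $\varepsilon$, (13) holds once $\varepsilon$ and then $p(D,\kappa)$ are small enough. In case (ii), take $t=\gamma(\theta^*)$ and let $D$ be a small ball about $\theta^*$. Lemmas 3.2(a) and 3.4 give the result.

In case (iii), fix $t\in\gamma(\mathcal K)$. By Lemma 3.2(b), (13) holds on $D=O\cap D_0$ for large $\kappa$. Choose $h>0$ such that the band $\mathcal C_t=\{\theta\in\mathcal K:|F|\le2h\}$ lies in $O$. By Lemma 3.4, its exit time $\sigma$ satisfies $E[\sigma]\le C\kappa N$.

We next show that a downward exit is unlikely. Extend $F$ from a neighborhood of $m(\mathcal K)$ to a smooth compactly supported function of $\eta$, and let $s=(-F-h)_+$. At points of $\mathcal C_t$ with $s>0$ we have $h\le|F|\le\varepsilon|\nabla F|$. For small $\varepsilon$, (4) then gives $\partial F^TL\ge c$. We also have $E[\Delta]=\alpha(L+O(N^{-1/2}))$, where $N=\kappa^2/\delta^2$ is large, and $|\partial^2(s^4)(\eta+y)|\le C(s(\eta)+|y|)^2$. So on $\mathcal C_t$,

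$$NE[s^4(\eta+\Delta)-s^4(\eta)]\le-c\kappa s^3+Cs^2+C/N\le C/\kappa^2.$$

If $|F|<h$ initially, it follows that $E[s^4(\eta_\sigma)]\le C/\kappa$. The probability of leaving the band at a point of $\mathcal K$ with $F<-2h$ is thus at most $C/\kappa$.

By uniform continuity there is an open interval $I_t\ni t$ such that $|F(\theta)|<h$ whenever $\theta\in\mathcal K$ and $\gamma(\theta)\in I_t$. Cover $\gamma(\mathcal K)$ by finitely many such intervals, say $n_0$. Divide the run into phases. In each phase, choose one of these intervals $I_t$ that contains the current quantile, and wait until the iterate leaves $\mathcal C_t$.

If a phase ends in $\mathcal K$ with $F>2h$, the new quantile lies above all of $I_t$. Unless a downward exit occurs, no interval is used twice. Hence the iterate leaves $\mathcal K$ within $n_0$ phases with probability at least $1-C/\kappa$. For large $\kappa$, Markov's inequality gives $P(\tau_{\mathcal K}\le C\kappa N)\ge1/2$ from every starting point. The Markov property completes the proof. □

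The factor $N$ in the bound $C\kappa N$ is necessary. With constant weights, $\eta_k$ is a martingale whose steps have variance $O(1/N)$.

## 4 EXPONENTIAL TRAPPING OFF THE QUADRICS

For all other families, the equilibria of Theorem 1 hold the Monte-Carlo algorithm for a long time. The proof is a standard large deviations argument.

**Theorem 3.** *Suppose the family lies on no convex quadric. Fix $\theta^*\in\Theta$, and take the $w$, or for nonatomic $\nu$ the $H$, given by Theorem 1. For every compact neighborhood $\mathcal K\subset\Theta$ of $\theta^*$ there are $c,C$ such that*

$$P(\tau_{\mathcal K}\le T)\le CTe^{-c\alpha N}$$

*for all $N,T\ge1$, $\alpha\le c$ and $|\theta_0-\theta^*|\le c$.*

*Proof.* Use the inner product defined by $V(\theta^*)^{-1}$. By (6), $J$ is self-adjoint and negative definite. So there is a $\lambda>0$ such that $A=\mathbb I+\alpha J$ has norm at most $1-\lambda\alpha$ for small $\alpha$. Put $z=\eta-\eta^*$. We may shrink $\mathcal K$ to a ball $\{|z|\le r\}$ on which $|L-Jz|\le\lambda r/4$ and Lemma 3.1 applies. Let $|z_0|\le r/4$. For $k\le\tau_{\mathcal K}$, (8) gives

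$$z_k=A^kz_0+S_k+\alpha\sum_{j<k}A^{k-1-j}\big(\zeta_j+L(\eta_j)-Jz_j\big),\qquad S_k=\sum_{j<k}A^{k-1-j}\xi_j1_{\{j<\tau_{\mathcal K}\}}.$$

An exit by time $T$ therefore requires $|S_k|>r/4$ for some $k\le T$, or $|\zeta_j|>\lambda r/4$ for some $j<\min(T,\tau_{\mathcal K})$. By Lemma 3.1, the second event has probability at most $CTe^{-cN}$.

For $|v|\le cN$, the conditional cumulant function of $\xi_j$ is

$$N\big[K(\theta_j+v/N)-K(\theta_j)\big]-v^T\eta_j\le C|v|^2/N.$$

Hence $\ln E[e^{v^TS_k}]\le C|v|^2/(\alpha N)$. Chernoff's bound, with $|v|$ a small multiple of $\alpha N$, gives $P(|S_k|>r/4)\le Ce^{-c\alpha N}$. Summing over $k$ proves the theorem. □

At $\alpha=c/\sqrt N$, Theorems 2 and 3 give escape times of $O(N^{3/2})$ and at least $\exp(c'\sqrt N)$, respectively.

## 5 EXAMPLES

(1) *Normal distributions with adaptive variance.* For full, diagonal or isotropic covariance, $x$ is part of $\Gamma$ and $|x|^2$ is a linear function of $\Gamma$. The family lies on a paraboloid, and $Q\Gamma(x)=(x,0)$ is one-to-one. This remains true after truncation to a set with nonempty interior. Under Rules 1 and 2, no objective gives a stable equilibrium with nonsingular covariance. Assumption A0 holds on every compact set if $\mathbb X$ is bounded, or if $H(x)$ tends to its infimum as $|x|\to\infty$. Theorem 2(iii) then applies.

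(2) *A double well.* Take $H(x)=-\big||x|-1\big|$ with Rule 2 and the family $\mathcal N(\mu,v)$. Along $\mu=0$, the quantile tends to $-1$ from above as $v\to0$, and to $-\infty$ as $v\to\infty$. It therefore attains a maximum $t$ at some $v^*>0$. For this level, $u_v=0$ and $u_{vv}\le0$ at $(0,v^*)$. Symmetry gives $u_\mu=u_{\mu v}=0$, and the heat equation gives $u_{\mu\mu}=2u_v=0$. So this equilibrium has no linearly unstable direction. Theorem 2 still bounds the time needed to leave it.

(3) *Other quadrics.* A component of $\Gamma$ with values in $\{0,1\}$ satisfies $\Gamma_i^2-\Gamma_i=0$. This covers Bernoulli, categorical and Ising models. The von Mises–Fisher family satisfies $|\Gamma|^2=1$.

(4) *Families with traps.* A scalar statistic that takes at least three values lies on no quadric. Examples are the Poisson and exponential families and the binomial family with at least two trials. For the gamma and beta families, $\Gamma$ is $(x,\ln x)$ and $(\ln x,\ln(1-x))$, respectively. In both cases the monomials of degree at most two in $\Gamma$ are linearly independent. The same is true for normal distributions with fixed covariance. In each of these families, every member is a stable equilibrium for some choice of weights.

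## 6 CONCLUSIONS

Under fixed weights or standard elite selection, CE can have a stable non-degenerate limit exactly when its sufficient statistic lies on no convex quadric. For normal distributions with adaptive variance, a convergence theory for these rules therefore cannot rest on a stable equilibrium inside the parameter space.

Theorem 2 bounds a first exit time, with constants that depend on the dimension, and does not assert convergence to an optimum. We have not treated gains larger than $c/\sqrt N$, decreasing gains with growing samples, or the variant that smooths with $\eta_k$ in place of $\bar\Gamma_k$. That variant has the same ODE, so Theorem 1 applies to it, but its noise lacks the reversibility used in Section 3.
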